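# A SHARP DETECTION THRESHOLD FOR ADAPTIVE NETWORK INTRUSION WITHOUT REROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Kronzilber's bandit model of network intrusion, in which a computer must be infected before it yields rewards and a detected attack removes the computer that launched it. We assume that the attacker controls each computer through the chain by which it was infected, as he must on a tree, or else that he needs no connection at all. For every network of bounded degree we prove that there is a critical detection probability $d_c$. Above it, the number of infected computers has an exponential tail, uniformly over entry points and adaptive policies. Below it, an attacker with a suitable entry point infects any prescribed number of computers with probability bounded away from zero. The theorem extends to a defender who chooses among finitely many responses to each detection, and it contains the sharpness theorem for Bernoulli percolation on transitive graphs. For independent Beta$(\alpha,\beta)$ values, as the horizon and then $\beta$ tend to infinity, the optimality gap between a learning attacker and an oracle tends to zero below $d_c$ and stays bounded away from zero above it. If the attacker may reroute his connections around cycles, we obtain these conclusions outside an interval of detection probabilities.

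## Executive Summary

Kronzilber [1] analyzed an attacker who alternates between infecting computers and exploiting them. An attack succeeds with probability $s$, and a failed attack is detected with probability $d$. An approximate calculation for an oracle on a linear network led to the critical relation $d=s/(1-s)$. Networks of general shape were not analyzed.

We show that every network of bounded degree has a sharp threshold $d_c$, provided connections are either not rerouted or not needed. The table describes the two sides. The entry point is the one best suited to the attacker, and the last two rows concern long horizons and large $\beta$, so that valuable computers are rare.

| | $d<d_c$ | $d>d_c$ |
|---|---|---|
| Best probability of infecting $k$ computers | decreases to some $\theta>0$ | at most $2e^{-ck}$ |
| Best expected reward per period | close to $\theta$ | of order $1/\beta$ |
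| Optimality gap | close to zero | bounded away from zero |

The threshold is zero on the line and is always smaller than $s/(1-s)$. It approaches $s/(1-s)$ as the expansion of the network grows. We compute it exactly on regular trees.

# CHAPTER 1: Introduction

This chapter describes the problem, the approach, and what is new.

## 1.1 Background and Motivation

A defender wants to know how much detection is enough. For a worm that spreads by a fixed random rule, epidemic thresholds give an answer. A deliberate intruder is harder to analyze. He chooses which computer to put at risk, sees the result, and changes his plan. A guarantee against him must cover all policies, although the best policy on a network with cycles is not known.

It is conceivable that over a whole range of detection levels such an intruder is always stopped eventually, yet causes heavy-tailed damage first. Our main theorem excludes such a range.

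## 1.2 Model and Approach

We keep the rewards, attacks and detections of [1], and replace the line by an arbitrary graph. On a graph with cycles, the requirement of a connection to the home computer has several readings, listed in Section 3.1. We treat the one in which the connection follows the chain of infections, and the one in which it is not required.

We first remove the rewards and study a game in which the attacker only spreads. We do not solve its dynamic program. Instead, we prove an inequality for its value function, and use the value function at one detection level to bound every policy at a slightly higher level. We then restore the rewards.

## 1.3 Novelty

The main result is Theorem 3.3.2. To our knowledge it is the first sharpness theorem for a spreading process on a general graph in which an optimizing player changes the law of the infected set. Its main consequence for the bandit problem is Theorem 4.3.1: when valuable computers are rare, the value of information changes abruptly at the same threshold.

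## 1.4 Research Questions

We take up the questions of [1] in the following form.

- At what level of detection does every policy stop spreading, and how quickly?
- How does this level depend on the network?
- What regret can a learning attacker achieve, and with what probability?
- When is advance knowledge of the computers' values worth having?

# CHAPTER 2: Background and Literature Review

This chapter places the results among earlier work and identifies the ideas we borrow.

## 2.1 Literature Review for Multi-armed Bandits

Berry, Chen, Zame, Heath and Shepp [2] study infinitely many Bernoulli arms. For a uniform prior they obtain regret of order $\sqrt n$ by discarding an arm at its first failure and keeping it after a long run of successes. We use their rule in Section 4.2. The exponent $\beta/(1+\beta)$ that appears there is also known; see Wang, Audibert and Munos [3]. In both papers, trying a new arm endangers no other arm.

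## 2.2 Literature Review for Cyber Models

Kronzilber [1] introduces the model, the perfect and rational attackers, and the optimality gap. The rational attacker under detection, and the gap for non-uniform priors, are left there for future work.

Ganesh, Massoulié and Towsley [4] bound the lifetime of an epidemic through spectral and isoperimetric properties of the network. Their infection makes no decisions.

Tan, Chin and Ling [5] find an optimal index policy for an adaptive attacker on series-parallel attack graphs. Their method depends on that structure.

## 2.3 Literature Review for Sharp Thresholds

Menshikov [6] and Aizenman and Barsky [7] prove that the phase transition of Bernoulli percolation is sharp. Chayes and Chayes [8] prove a linear lower bound on the percolation probability. Recent extensions, such as [9] and [10], concern processes without control.

Vanneuville [11] is the closest earlier work. He proves sharpness by showing that lowering the parameter from $p$ to $p(1-M)$, where $M$ is the magnetization, has more effect than conditioning the cluster to avoid a random set of marked vertices. Proposition 3.3.1 is modeled on his inequality, and the choice of $p(1-M)$ is his. His proof uses pivotal edges and the Harris inequality for a fixed random configuration. For a given adaptive policy the infected set need not be monotone in the outcomes, so we argue through the Bellman equation instead.

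Pliska [12] and Etessami and Yannakakis [13] study controlled branching processes and branching games, where different families do not interfere. Proposition 3.2.2 keeps one half of the resulting product formula when families compete for nodes and can cut each other off.

MacRury and Surya [14] prove sharp thresholds for the time a player needs to build a graph with a given property. Sepúlveda and Ziliotto [15] relate oriented percolation to a game with a single moving token. Neither paper bounds the size of a controlled cluster.

# CHAPTER 3: Problem Formulation and Methodology

Section 3.1 defines the spreading game, and Section 3.2 studies its value function. Section 3.3 proves the threshold theorem. Section 3.4 connects the game to the bandit model.

## 3.1 Background

A *network* is a finite or countable graph $G$ in which each node has finitely many neighbors. All nodes are computers. The graph need not be connected, so a disjoint union can represent a family of finite networks.

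A *state* is a pair $S=(T,X)$. Here $T$ is a finite rooted subtree of $G$ that records who infected whom, and $X$ is a set of deleted nodes and links. Infected nodes stay in $T$ after deletion, and $|T|$ is the number of nodes of $T$. Play starts from $S_o=(\{o\},\emptyset)$, where $o$ is the home computer.

We consider two rules for when a node $u\in T$ is *controlled*.

- **Chain rule:** no node or link on the path in $T$ from the root to $u$, endpoints included, lies in $X$.
- **Free rule:** $u\notin X$.

Under a third rule, the *rerouting rule*, any undeleted path of infected computers to the root suffices. This is the most literal extension of [1] to networks with cycles. On trees, which include all networks analyzed in [1], it coincides with the chain rule. **Until Section 4.4 we fix either the chain rule or the free rule.**

An attack $a=(u,v)$ is *legal* if $u$ is controlled, $v\notin T$ is adjacent to $u$, and neither $v$ nor the link $uv$ is deleted. In each step of the *spreading game*, the attacker stops or makes a legal attack. There are two outcomes.

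- **Success**, with probability $p$. The state becomes $S^a=(T+a,X)$, where $v$ is added as a child of $u$.
- **Detection**, with probability $q=1-p$. The defender chooses a set $D$ of nodes and links from a finite nonempty menu $\mathcal D(a)$ that depends only on $a$. The state becomes $S_D=(T,X\cup D)$.

Both players see the history. The model of [1] is *source removal*, in which the only choice is $D=\{u\}$. If the only choice is the link $uv$, or the target $v$, an attacker who tries everything explores a cluster of bond or site percolation, respectively. A larger menu might let the defender remove the source and any two computers near it.

Let $N\le\infty$ be the number of computers ever infected, including $o$. Define

$$\theta_k(p)=\sup_o\ \inf_{\text{defender}}\ \sup_{\text{attacker}}P(N\ge k),\qquad \theta(p)=\lim_{k\to\infty}\theta_k(p),$$

$$p_c=\sup\{p\in[0,1]:\theta(p)=0\}.$$

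The limit exists because $\theta_k$ is non-increasing in $k$, and $\theta(0)=0$. The best home may depend on $k$. On a vertex-transitive network with source removal, all homes are equivalent.

## 3.2 The Value Function

Fix $p\in(0,1]$ and $h>0$, and put $z=e^{-h}$. Let $U_0\equiv1$, and define

$$Q_t(S,a)=pz\,U_{t-1}(S^a)+q\max_{D\in\mathcal D(a)}U_{t-1}(S_D),$$

$$U_t(S)=\min\Big\{\underbrace{1}_{\text{stop}},\ \underbrace{\min_{a\text{ legal}}Q_t(S,a)}_{\text{attack}}\Big\}.\tag{3.1}$$

If no attack is legal, $U_t(S)=1$. This is the value of the $t$-step game in which the attacker minimizes, and the defender maximizes, the expectation of $z$ raised to the number of new infections.

By induction $0\le U_t\le U_{t-1}$. All minima and maxima are over finite sets, so the limit $U=\lim_tU_t$ satisfies Equation (3.1) without the time indices. Put

$$M=1-z\inf_oU(S_o).$$

**Proposition 3.2.1** *If $X\subseteq X'$, then $U_t(T,X)\le U_t(T,X')$.*

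**Proof** Every attack that is legal in $(T,X')$ is legal in $(T,X)$ and has the same menu. Corresponding outcomes preserve the inclusion of the deleted sets. The claim follows by induction on $t$. ∎

The next proposition says that coordinating two branches of an intrusion is no better than running them on separate copies of the network.

**Proposition 3.2.2** *Let $v$ be a node of $T$ other than the root. Let $T_2$ be the subtree formed by $v$ and its descendants, rooted at $v$, and let $T_1$ be the tree that remains. Then*

$$U_t(T,X)\ge U_t(T_1,X)\,U_t(T_2,X).$$

**Proof** We use induction on $t$. The case $t=0$ is trivial.

Let $a$ be legal in $(T,X)$, with source $u\in T_i$, and let $T_j$ be the other tree. The path from the root of $T_i$ to $u$ is part of the path from the root of $T$ to $u$, and the target is outside $T_i$. Hence $a$ is legal in $(T_i,X)$.

Cutting $T+a$ at $v$ gives $T_i+a$ and $T_j$. The induction hypothesis therefore yields

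$$U_{t-1}(T+a,X)\ge U_{t-1}(T_i+a,X)\,U_{t-1}(T_j,X).$$

For $D\in\mathcal D(a)$, the induction hypothesis and Proposition 3.2.1 yield

$$U_{t-1}(T,X\cup D)\ge U_{t-1}(T_i,X\cup D)\,U_{t-1}(T_j,X).$$

Combining the two,

$$Q_t((T,X),a)\ge Q_t((T_i,X),a)\,U_{t-1}(T_j,X)\ge U_t(T_i,X)\,U_t(T_j,X).$$

The stopping value $1$ is also at least this product. Taking the minimum in Equation (3.1) completes the induction. ∎

**Proposition 3.2.3** *For every $k\ge1$ we have $M\le kh+\theta_k(p)$.*

**Proof** Fix $o$ and $t$. An attacker who follows the minimizers in Equation (3.1) and then stops ensures $E[z^N]\le zU_t(S_o)$ against every defender. Since $1-z^N\le kh+\mathbf 1\{N\ge k\}$, he also ensures

$$P(N\ge k)\ge1-zU_t(S_o)-kh.$$

The right side is therefore at most $\theta_k(p)$. Let $t\to\infty$ and take the supremum over $o$. ∎

## 3.3 The Threshold

Suppose $M<1$. Apply Proposition 3.2.2 to the new leaf of $S^a$, then Proposition 3.2.1, and let $t\to\infty$. This gives $zU(S^a)\ge(1-M)U(S)$. Proposition 3.2.1 also gives $U(S_D)\ge U(S)$. Since $zU(S_o)\ge1-M$, it follows that $U>0$ at every state reachable in play.

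The *greedy defender* responds to a detection with a set $D$ that maximizes $U(S_D)$. For a reachable state $S$, a legal attack $a$, and this $D$, put

$$x=\frac{zU(S^a)}{U(S)},\qquad y=\frac{U(S_D)}{U(S)}.$$

The two bounds above and Equation (3.1) give

$$x\ge1-M,\qquad y\ge1,\qquad px+qy\ge1.\tag{3.2}$$

These inequalities hold for every legal attack, optimal or not. We now keep $U$, $M$ and the greedy defender as computed at $p$, and play the game with another success probability $p'$.

**Proposition 3.3.1** *Suppose $M<1$ and $0\le p'\le p(1-M)$. Against the greedy defender, for every home and attacker policy,*

$$E_{p'}\big[e^{hN}\big]\le\frac1{1-M}.$$

**Proof** Consider $Z=e^{h|T|}/U(S)$. A success multiplies $Z$ by $1/x$, and a detection multiplies it by $1/y$. We claim that

$$\frac{p'}x+\frac{1-p'}y\le1.$$

This is clear if $x\ge1$. If $x<1$, the left side is increasing in $p'$, and $p'\le px$ by Equation (3.2). The left side is then at most

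$$p+\frac{1-px}{y}\le p+q=1.$$

Thus $Z$ is a nonnegative supermartingale. It starts at no more than $1/(1-M)$ and is always at least $e^{h|T|}$. Monotone convergence finishes the proof. ∎

**Theorem 3.3.2** *Consider any network and any finite menus, under the chain rule or the free rule.*

*(a) Suppose $p\in(0,1]$ and $\theta_k(p)\le\eta$, where $0<\eta\le1/4$. There is a defender strategy such that, for all $p'\le(1-2\eta)p$, all homes and all attacker policies,*

$$P_{p'}(N\ge j)\le2e^{-\eta j/k}\qquad(j\ge1).$$

*(b) If $p<p_c$, there are $c>0$ and a defender strategy such that $P_p(N\ge j)\le2e^{-cj}$ for all $j$, all homes and all attacker policies.*

*(c) If $p>p_c$, then $\theta(p)\ge1-p_c/p$.*

*(d) For $0<p<1$, we have $p<p_c$ if and only if $\theta_k(p)\le(1-p)/(8k)$ for some $k$.*

**Proof** (a) Take $h=\eta/k$. Proposition 3.2.3 gives $M\le2\eta\le1/2$. Apply Proposition 3.3.1 and Markov's inequality.

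(b) There is $p_1>p$ with $\theta(p_1)=0$. Choose $\eta\in(0,1/4]$ with $p\le(1-2\eta)p_1$, and then $k$ with $\theta_k(p_1)\le\eta$. Apply (a) at $p_1$.

(c) Suppose $\theta(p)<1-p_c/p$. Taking $k$ large and then $h$ small in Proposition 3.2.3 gives $M<1-p_c/p$. Then $p'=p(1-M)$ exceeds $p_c$, while $\theta(p')=0$ by Proposition 3.3.1. This contradicts the definition of $p_c$.

(d) Necessity follows from (b). Conversely, suppose $\theta_k(p)\le q/(8k)$, and take $h=q/(8k^2)$. Then $M\le q/(4k)\le1/4$, so

$$\frac{M^2}{q(1-M)}\le\frac{2h}3.$$

Let $\Phi=h|T|-\log U(S)$, and let the defender be greedy. For a legal attack put $w=\max\{0,1-x\}$. By Equation (3.2), $w\le M$ and $y\ge1+pw/q$. A success changes $\Phi$ by $-\log x$ and a detection changes it by $-\log y$, where

$$-\log x\le\xi:=\frac w{1-w},\qquad \log y\ge1-\frac1y\ge\zeta:=\frac{pw}{q+pw}.$$

We have $\xi+\zeta\le2$ and

$$p\xi-q\zeta=\frac{pw^2}{(1-w)(q+pw)}\le\frac{pM^2}{q(1-M)}\le\frac{2ph}3.$$

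Now play at $p'=p(1+h/12)$, which lies in $(p,1)$. The expected change of $\Phi$ in one attack is at most

$$p'\xi-(1-p')\zeta=p\xi-q\zeta+\frac{ph}{12}(\xi+\zeta)\le\frac{5hp'}6.$$

The expected change of $|T|$ is $p'$. Hence $\Phi-\frac56h|T|$ is a supermartingale. It is at least $h|T|/6$, and it starts at no more than $\log(4/3)$. Therefore $E_{p'}[N]\le(6/h)\log(4/3)$ for every home and policy. It follows that $\theta(p')=0$, so $p_c\ge p'>p$. ∎

Part (a) has no constants that depend on the network, so it is informative for a single finite network. Part (d) shows that if $0<p_c<1$, then $\theta_k(p_c)>(1-p_c)/(8k)$ for every $k$. Exponential decay therefore fails at the threshold itself.

## 3.4 The Bandit Model with Detection

From here on we assume source removal, degrees at most $\Delta$, and no isolated nodes.

The home is fixed first. The computers then receive independent Beta$(\alpha,\beta)$ values $\mu_v$. In each of $n$ periods the attacker may idle, exploit a controlled computer $v$ for a Bernoulli$(\mu_v)$ reward, or make a legal attack, which earns nothing. An attack succeeds with probability $s\in(0,1)$. A failed attack is detected with probability $d\in(0,1]$, and otherwise changes nothing.

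Both attackers know the network and the parameters. The *perfect attacker* also knows $\mu=(\mu_v)$. The *rational attacker* learns about $\mu$ only from his rewards.

Call an attack *decisive* if it succeeds or is detected. A decisive attack succeeds with probability

$$p=\frac{s}{s+(1-s)d}.$$

Proposition 4.1.1 will show that $p_c>1/2$. Define

$$d_c=\frac s{1-s}\cdot\frac{1-p_c}{p_c}.\tag{3.3}$$

Then $d>d_c$ means $p<p_c$, and $d<d_c$ means $p>p_c$. If $d_c>1$, no detection probability suffices to contain the attacker. We write $\theta_k$ and $\theta$ for the values at this $p$.

Generate the results of the decisive attacks from a separate i.i.d. Bernoulli$(p)$ sequence. Condition on everything else: the values, the reward noise, the policy's randomization, and the indicators of which attacks are decisive. Any bandit policy then becomes a policy in the spreading game. In particular, even for the perfect attacker,

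$$P(N\ge k\mid\mu)\le\theta_k.\tag{3.4}$$

Before $k$ computers are infected, play stays within distance $k$ of the home and contains at most $2k$ decisive attacks. There are finitely many such neighborhoods up to isomorphism. Thus $\theta_k$ is attained, and it is the largest of the values of finitely many finite dynamic programs. By Theorem 3.3.2(d), whenever $d>d_c$, these programs certify that fact for some $k$.

# CHAPTER 4: Analysis and Results

We first locate the threshold. We then bound the regret of the rational attacker and compare him with the perfect attacker.

## 4.1 Effect of the Network

The *depth-first policy* attacks from the most recently infected computer that is undeleted and has an uninfected neighbor. It takes neighbors in a fixed order, and stops when no such computer exists.

This policy is legal under the chain rule. When a computer is deleted, each of its descendants is already deleted or has no uninfected neighbor, so none of them attacks again.

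In the first and third proofs below, each node $u$ has its own Bernoulli$(p)$ sequence for its decisive attacks. Let $B_u$ be the number of successes before the first detection in that sequence, so $P(B_u\ge i)=p^i$.

**Proposition 4.1.1** *For $b\ge1$, let $p_b\in(1/2,1]$ solve $p+p^2+\dots+p^b=1$. If all degrees are at most $b+1$, then $p_c\ge p_b$. Equality holds on the infinite $(b+1)$-regular tree.*

**Proof** A node $u\ne o$ has at most $\min\{B_u,b\}$ children in $T$. This bound has mean $\lambda=p+\dots+p^b$. The event that $u$ is infected at depth $j$ of $T$ is independent of $B_u$, because the sequence of $u$ is unused until $u$ is infected.

Hence, for $j\ge1$, the expected number of nodes at depth $j+1$ is at most $\lambda$ times that at depth $j$. If $\lambda<1$, every policy has $E[N]\le1+(b+1)/(1-\lambda)$, so $\theta(p)=0$.

On the regular tree, let each node keep its first $B_u$ children, or all of them if it has fewer. If the depth-first policy stops, it has infected the whole component of $o$ in the resulting forest. From depth one onward this component is a Galton–Watson process with mean offspring $\lambda$. It is infinite with positive probability when $\lambda>1$. ∎

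The next proof adapts an exploration argument of Benjamini and Schramm [16].

**Proposition 4.1.2** *Suppose every finite set $A$ of nodes has at least $\gamma|A|$ neighbors outside $A$, where $\gamma>0$. Then*

$$\frac\gamma{1+\gamma}\cdot\frac s{1-s}\le d_c<\frac s{1-s}.$$

**Proof** The upper bound follows from $p_c>1/2$. For the lower bound, put $\kappa=\gamma/(1+\gamma)$.

Suppose the depth-first policy stops, and let $A$ be the set of undeleted infected nodes. All their neighbors are infected, so $(1+\gamma)|A|\le N$. The number of detections is therefore $N-|A|\ge\kappa N$. At that moment the random walk

$$\kappa\,(1+\#\text{successes})-\#\text{detections}$$

is at most zero. The walk starts at $\kappa>0$, and its drift is positive when $q/p<\kappa$. In that case it stays positive forever with positive probability, so $\theta(p)>0$. Hence $p_c\le1/(1+\kappa)$, and Equation (3.3) gives the claim. ∎

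**Proposition 4.1.3** *If site percolation on $G$ has critical probability $p_{\rm site}<1$, then $p_c\le p_{\rm site}^{1/\Delta}$, and so $d_c>0$.*

**Proof** Call $u$ safe if $B_u\ge\Delta$. Nodes are safe independently with probability $p^\Delta$, and a safe node is never deleted. If the depth-first policy stops, it has infected every neighbor of every infected safe node. It therefore cannot stop when the home lies in an infinite cluster of safe nodes. For some home this has positive probability whenever $p^\Delta>p_{\rm site}$. ∎

The last proposition covers the grids $\mathbb Z^D$ with $D\ge2$ [17].

**Conclusion:** On regular trees of degree 2, 3, 4 and 5, the threshold is $s/(1-s)$ multiplied by approximately $0$, $0.618$, $0.839$ and $0.928$. In [1], the expression $s/(1-s)$ was proposed as the level above which an oracle on a line should not attack. For the ability to spread, it is the limiting threshold of highly expanding networks. On the line itself, any $d>0$ keeps the expected number of infections bounded as $n$ grows.

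## 4.2 Rational Attacker

Let $R(n)$ be $n$ minus the total reward. Choose a home and a deterministic spreading policy $\sigma$ that attain $\theta_n$. The following algorithm combines $\sigma$ with the run rule of [2]. It only exploits the newest computer, so it never needs an older computer for its rewards.

**Test-and-Expand Algorithm**

1. **Require:** $\sigma$ and a run length $m\ge0$. Let $v$ be the home.
2. **Test:** exploit $v$ until it has produced a zero or $m$ ones.
3. **If** it has produced $m$ ones, exploit it for the remaining time.
4. **Else** follow $\sigma$, repeating undetected failures, until a new computer is infected. Call it $v$ and return to step 2. If $\sigma$ stops, idle.

**Theorem 4.2.1** *In the setting of Section 3.4, there is $C=C(\alpha,\beta,s)$ such that the following hold.*

*(a) For every $n$ there are a run length $m$ and an event $\mathcal A$ with $P(\mathcal A)\ge\theta$ such that the algorithm satisfies*

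$$E[R(n)\mathbf 1_{\mathcal A}]\le Cn^{\beta/(1+\beta)}.$$

*For the uniform prior, the right side can be taken to be $2\sqrt{(1+1/s)n}$.*

*(b) With the supremum taken over all homes and all policies of the perfect attacker,*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup P(R(n)\le\delta n)\le\theta.$$

*(c) For every rational policy and $1\le r\le n/2$,*

$$P(R(n)\le r)\le Cr^{1+\beta}n^{-\beta}+2/r.$$

**Proof** (a) Generate an infinite sequence of attack outcomes in advance. Let $\mathcal A$ be the event that $\sigma$, run on this sequence, infects at least $n$ computers. Then $P(\mathcal A)=\theta_n\ge\theta$. On $\mathcal A$ the algorithm never idles during the $n$ periods.

Independently, generate a value and a reward stream for the first, second, and each later computer in order of infection. Let $J$ be the first index whose stream begins with $m$ ones. It is geometric with mean $1/E[\mu_o^m]$.

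On $\mathcal A$, the periods without reward come from three sources.

- Each rejected computer contributes one zero, for a total of at most $J-1$.
- The attacks needed for $J-1$ successes number $E[J-1]/s$ on average.
- The accepted computer has posterior Beta$(\alpha+m,\beta)$, so $n$ further samples contain $n\beta/(\alpha+\beta+m)$ zeros on average.

Therefore

$$E[R(n)\mathbf 1_{\mathcal A}]\le\Big(1+\frac1s\Big)\Big(\frac1{E[\mu_o^m]}-1\Big)+\frac{n\beta}{\alpha+\beta+m}.$$

Now

$$\frac1{E[\mu_o^m]}=\frac{\Gamma(\alpha)\Gamma(\alpha+\beta+m)}{\Gamma(\alpha+\beta)\Gamma(\alpha+m)}=O(m^\beta),$$

so we take $m=\lceil n^{1/(1+\beta)}\rceil$. For the uniform prior the bound is $(1+1/s)m+n/(m+2)$, and we take $m=\lfloor\sqrt{n/(1+1/s)}\rfloor$.

(b) and (c). Generate the reward from exploiting $v$ in period $t$ as $\mathbf 1\{\omega_t\le\mu_v\}$, with independent uniform variables $\omega_t$. Call a computer *good* if its value exceeds $1-2r/n$. Under the prior this has probability at most $C'(r/n)^\beta$, where $C'=C'(\alpha,\beta)$.

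Let $H$ count the periods with $\omega_t>1-2r/n$. It is binomial with mean $2r$, so Chebyshev's inequality gives $P(H\le r)\le2/r$. If no good computer is infected, then $R(n)\ge H$.

For (b), take $r=\delta n$. If $N<k$, every infected computer is among the at most $(\Delta+1)^k$ nodes within distance $k$ of the home. By Equation (3.4),

$$P(R(n)\le\delta n)\le\theta_k+C'(\Delta+1)^k\delta^\beta+\frac2{\delta n}.$$

Let $n\to\infty$, then $\delta\to0$, then $k\to\infty$.

For (c), $R(n)\le r$ implies that at most $r+1$ computers are infected. For a rational policy, the value of a newly infected computer has the prior law given the past. A good computer is therefore among the first $\lfloor r\rfloor+1$ infected with probability at most $(r+1)C'(r/n)^\beta$. Adding $2/r$ gives the claim. ∎

Computing $\sigma$ may be expensive. The proof of (a) also applies with the depth-first policy in its place, with $\theta$ replaced by the probability that this policy never stops.

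**Conclusion:** Below $d_c$, a rational attacker asymptotically achieves sublinear regret with the same best probability $\theta$ as a perfect attacker. On that event he achieves regret of order $n^{\beta/(1+\beta)}$, and no rational policy improves this order.

## 4.3 Optimality Gap

Let $V_P(n)$ and $V_R(n)$ be the suprema of the expected total reward, over homes and policies, for the perfect and rational attackers. Following [1], put

$$\mathrm{Gap}(n)=1-\frac{V_R(n)}{V_P(n)}.$$

We consider large $\beta$, which [1] identifies as the realistic case.

**Theorem 4.3.1** *In the setting of Section 3.4, fix $G$, $\alpha$, $s$ and $d$.*

*(a) For both $V=V_P$ and $V=V_R$,*

$$\lim_{\beta\to\infty}\limsup_{n\to\infty}\Big|\frac{V(n)}n-\theta\Big|=0.$$

*In particular, if $d<d_c$, then $\lim_{\beta\to\infty}\limsup_{n\to\infty}\mathrm{Gap}(n)=0$.*

*(b) If $d>d_c$, there are $c,C>0$ such that, for all $\beta\ge C$ and $n\ge C\beta$,*

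$$\frac{cn}\beta\le V_R(n)\le V_P(n)\le\frac{Cn}\beta\qquad\text{and}\qquad\mathrm{Gap}(n)\ge c.$$

**Proof** Fix a home $o$. No constant below depends on it. Let $Y_k$ be the largest value within distance $k$ of $o$.

Since $E[\mu_v^j]\le\alpha(\alpha+1)\cdots(\alpha+j-1)/\beta^j$, summing the exponential series gives $E[e^{\beta\mu_v/2}]\le2^\alpha$. By Jensen's inequality,

$$E[Y_k]\le\frac2\beta\log\big(2^\alpha(\Delta+1)^k\big)\le\frac{C_0k}\beta,\tag{4.1}$$

where $C_0=C_0(\alpha,\Delta)$.

(a) Equations (3.4) and (4.1) give $V_P(n)/n\le\theta_k+C_0k/\beta$ for every $k$. Theorem 4.2.1(a) gives $\liminf_nV_R(n)/n\ge\theta$ for every $\beta$. Since $V_R\le V_P$, the first claim follows. If $d<d_c$, then $\theta>0$ by Theorem 3.3.2(c), which gives the second.

(b) By Theorem 3.3.2(b), $\theta_k$ decays exponentially. Exploiting the home in every period, and using Equations (3.4) and (4.1), we obtain

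$$\frac\alpha{\alpha+\beta}\le\frac{V_R(n)}n\le\frac{V_P(n)}n\le\frac{C_0}\beta\sum_kk\,\theta_k.$$

It remains to show that $V_P(n)-V_R(n)$ is at least a constant times $n/\beta$.

*The perfect attacker.* Given $\mu$, let $g(\mu)$ be the supremum, over spreading policies of bounded length, of the expected largest value among the computers controlled at the end. This value is taken to be zero if none is controlled. Stopping at once shows that $g\ge\mu_o$.

The perfect attacker can follow a nearly optimal such policy and then exploit the best controlled computer. By Wald's identity he spends on average at most $K=\sum_k\theta_k/s$ periods attacking. Hence

$$V_P(n)\ge nE[g]-K.\tag{4.2}$$

*The rational attacker.* Fix a rational policy, and let $\bar r(\mu)$ be its expected reward per period given $\mu$. Let $\tau$ be the period of its first decisive attack, with $\tau=\infty$ if there is none. Put

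$$f=\frac1n\sum_{t=1}^nP(\tau\le t\mid\mu).$$

Before $\tau$ only the home can be sampled, so $f$ is a function of $\mu_o$ alone.

The conditioning in Section 3.4 determines $\tau$, and it turns the play up to period $t$ into a spreading policy. Thus the event $\{\tau\le t\}$ contributes at most $P(\tau\le t\mid\mu)\,g$ to the expected reward in period $t$. Its complement contributes at most $P(\tau>t\mid\mu)\,\mu_o$. Averaging over $t$,

$$g-\bar r\ge(1-f)(g-\mu_o)\ge0.\tag{4.3}$$

Choose $\ell\ge1$ with $\sum_{k>\ell}(2+C_0k)\theta_k\le q/4$, and fix a neighbor $o'$ of $o$. Define three events.

- $I$: the home value lies in $[1/\beta,\,2/\beta]$.
- $F_1$: the value of $o'$ is at least $4/(p\beta)$.
- $F_0$: every node other than $o$ within distance $\ell$ of $o$ has value at most $1/\beta$.

As $\beta\to\infty$, the law of $\beta\mu_v$ converges to Gamma$(\alpha,1)$. Each of the three events therefore has probability at least some $c_0>0$ for all large $\beta$. Both $F_0$ and $F_1$ are independent of $\mu_o$. Condition on a value of $\mu_o$ for which $I$ holds.

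*Case $f\le1/2$.* On $F_1$, attacking $o'$ shows that $g\ge p\mu_{o'}\ge4/\beta$. Equation (4.3) then gives $g-\bar r\ge1/\beta$.

*Case $f>1/2$.* The first decisive attack is launched from the home. It is detected with probability $q$, independently of $\tau$ and $\mu$, and after such a detection nothing is earned. On $F_0$, no infected computer is better than the home unless $N>\ell$. By Equation (3.4), on $F_0$,

$$\bar r\le(1-qf)\mu_o+\sum_{k>\ell}\theta_kY_k.$$

The values beyond distance $\ell$ are independent of $\mu_o$ and $F_0$, so $E[Y_k\mid\mu_o,F_0]\le(2+C_0k)/\beta$. Using $g\ge\mu_o\ge1/\beta$, we get

$$E[g-\bar r\mid\mu_o,F_0]\ge\frac q{2\beta}-\frac q{4\beta}=\frac q{4\beta}.$$

Since $g-\bar r\ge0$ everywhere, the two cases give $E[g-\bar r]\ge c_1/\beta$ with $c_1=c_0^2q/4$. By Equation (4.2), $V_P(n)\ge nE[\bar r]+c_1n/\beta-K$. Taking the supremum over homes and rational policies,

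$$V_P(n)-V_R(n)\ge\frac{c_1n}\beta-K\ge\frac{c_1n}{2\beta}$$

whenever $n\ge2K\beta/c_1$. ∎

**Conclusion:** Suppose valuable computers are rare and the horizon is long. Below $d_c$, knowing their locations adds a vanishing fraction to the attacker's reward. Above $d_c$, it adds a fraction bounded away from zero, and a longer horizon does not remove the difference.

## 4.4 Effect of Rerouting

Under the rerouting rule one branch can keep another connected, and the proof of Proposition 3.2.2 fails. We have not proved sharpness for this rule on networks with cycles.

However, a play that is legal under the chain rule is legal under the rerouting rule, and a play that is legal under the rerouting rule is legal under the free rule. Hence

$$\theta_k^{\rm chain}\le\theta_k^{\rm rerouting}\le\theta_k^{\rm free}.$$

So with rerouting, $\theta>0$ for $d<d_c^{\rm chain}$, and $\theta_k$ decays exponentially for $d>d_c^{\rm free}$. These are the only consequences of Theorem 3.3.2 used in Sections 4.2 and 4.3. The conclusions of those sections therefore hold with rerouting on the corresponding sides of the interval $[d_c^{\rm chain},d_c^{\rm free}]$.

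On forests no interval needs to be excluded, because rerouting coincides with the chain rule. Under the hypothesis of Proposition 4.1.2, the interval has length at most $s/((1-s)(1+\gamma))$.

# CHAPTER 5: Conclusions

Under the chain rule or the free rule, an adaptive intruder has a single threshold on every network. On one side he can spread arbitrarily far from suitable entry points, with probability bounded away from zero. On the other side the defender holds every policy to an exponential tail. The proof does not require knowing the optimal policy.

With source removal and bounded degrees, the threshold also governs the bandit problem. Below it, a learning attacker achieves sublinear regret with the same limiting probability as an oracle, and their optimality gap vanishes as valuable computers become rare. Above it, sublinear regret has vanishing probability for both, and the gap stays positive in the same limit.

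Three questions remain open: sharpness under rerouting on networks with cycles, the optimality gap at $d=d_c$, and the efficient computation of a policy that spreads for every $d<d_c$ on a general network.

# List of References

[1] D. Kronzilber, "Multi-armed bandit models of network intrusion in the cyber domain," M.S. thesis, Naval Postgraduate School, 2017.

[2] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Annals of Statistics*, vol. 25, pp. 2103–2116, 1997.

[3] Y. Wang, J.-Y. Audibert, and R. Munos, "Algorithms for infinitely many-armed bandits," in *Advances in Neural Information Processing Systems*, 2009, pp. 1729–1736.

[4] A. Ganesh, L. Massoulié, and D. Towsley, "The effect of network topology on the spread of epidemics," in *Proceedings of IEEE INFOCOM*, 2005.

[5] R. K. M. Tan, H. H. Chin, and C. K. Ling, "Security games on series-parallel attack graphs with adaptive attackers," arXiv:2608.21259, 2026.

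[6] M. V. Menshikov, "Coincidence of critical points in percolation problems," *Soviet Mathematics Doklady*, vol. 33, 1986.

[7] M. Aizenman and D. J. Barsky, "Sharpness of the phase transition in percolation models," *Communications in Mathematical Physics*, vol. 108, pp. 489–526, 1987.

[8] J. T. Chayes and L. Chayes, "The mean field bound for the order parameter of Bernoulli percolation," in *Percolation Theory and Ergodic Theory of Infinite Particle Systems*. Springer, 1987.

[9] J. Bérard, B. Dembin, and L. Marêché, "Sharpness for monotone absorbing interacting particle systems," arXiv:2510.11424, 2025.

[10] O. Henry and P. Mörters, "Sharp phase transition for percolation with short-range dependencies," arXiv:2607.14993, 2026.

[11] H. Vanneuville, "Exponential decay of the volume for Bernoulli percolation: A proof via stochastic comparison," arXiv:2304.12110, 2023.

[12] S. R. Pliska, "Optimization of multitype branching processes," *Management Science*, vol. 23, no. 2, 1976.

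[13] K. Etessami and M. Yannakakis, "Recursive Markov decision processes and recursive stochastic games," *Journal of the ACM*, vol. 62, no. 2, 2015.

[14] C. MacRury and E. Surya, "Sharp thresholds in adaptive random graph processes," arXiv:2207.14469, 2022.

[15] A. Sepúlveda and B. Ziliotto, "The game behind oriented percolation," arXiv:2408.13796, 2024.

[16] I. Benjamini and O. Schramm, "Percolation beyond $\mathbb Z^d$, many questions and a few answers," *Electronic Communications in Probability*, vol. 1, pp. 71–82, 1996.

[17] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.
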